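# Optimal Feedback Tolls Against Cost Misspecification in Atomic Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tolls are computed from estimated resource costs, and the estimates are never exact. We ask how much efficiency this must cost when an atomic congestion game is played repeatedly by no-regret agents and tolls may respond to past usage. The designer knows each cost coefficient up to a relative error $\delta<1$, observes neither delays nor action sets, and treats resources with equal estimates and equal histories alike. For every finite basis of positive non-decreasing costs, every number of agents and every $\delta$, we characterize the optimal worst-case ratio of long-run average cost to optimal cost. Local incentives, possibly agent-specific or negative, approach this value. For polynomial costs of degree $d$ and arbitrarily many agents, the value does not change over a wide range of errors. For all $\delta\le 5/7$ it equals the Bell number $B_{d+1}$, the best factor available to polynomial-time algorithms with exact data unless P = NP. It is attained by incentives that use only each resource's own estimate and load history. The constant $5/7$ is sharp for affine costs. For large $d$, the ratio $(1+\delta)/(1-\delta)$ can be as large as $2^{(1+o(1))d}$ before any loss occurs, and this exponent is sharp.

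## I. Introduction

Agents who share roads or communication links ignore the delay they impose on one another. The *price of anarchy* (PoA) measures the resulting loss. In atomic congestion games without tolls, it is $5/2$ for affine costs and grows rapidly with the degree of polynomial costs [1], [2].

Tolls reduce this loss. For polynomials of degree $d$, tolls computed from the whole instance achieve the Bell number $B_{d+1}$ [3], [4]. Paccagnan and Gairing [5] proved that it is NP-hard to approximate the minimum system cost within any smaller factor. The best static *local* tolls, which depend only on the cost of the tolled resource, are somewhat worse [6]. All these designs use exact cost coefficients.

Chiu and Ferguson [7] studied tolls built from inexact coefficients. They showed that every game tolerates some positive error, whose size depends on the game. They also gave a linear program for the worst-case PoA of a given static local linear toll under relative error $\delta$. They left open the design of tolls that are optimally robust at a given error level.

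In this work, we solve that design problem for tolls that can be revised from day to day in response to usage. The designer sees who uses each resource, but sees no delays and no action sets. Agents have no regret, which includes playing any Nash equilibrium each day, and performance is measured by the long-run average cost. We obtain two results.

1. **The optimal value (Thm. 1).** For any finite basis of positive non-decreasing costs, any number of agents and any $\delta<1$, we characterize the best achievable PoA. The lower bound covers every deterministic mechanism that treats observationally identical resources alike. Such a mechanism may use the history of the entire system, charge agents individually, and levy unbounded tolls or subsidies. Local mechanisms approach the bound.

2. **A range of errors with no loss (Thm. 2).** For polynomial costs and arbitrarily many agents, the optimal PoA is $B_{d+1}$ for all $\delta\le5/7$. For affine costs it is strictly larger for every $\delta>5/7$. For quartic costs there is no loss up to $\delta=7/8$, where each coefficient is known only within a factor of 15. The tolerable factor grows as $2^{(1+o(1))d}$. The mechanisms are local and anonymous, and need no subsidies when $d\ge2$.

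The second result is a worst-case counterpart of the local robustness shown in [7], with a radius that does not depend on the game.

Our work is related to the literature on adaptive incentives. The schemes in [8], [9] adapt tolls in *non-atomic* games, where marginal-cost tolls are optimal. The principal in [10] learns an unknown finite game by paying no-regret agents and then steers them. That principal knows the action sets and uses a number of rounds polynomial in the number of joint actions. Our mechanisms do not know the action sets and do not try to identify the true coefficients.

Our proofs draw on smoothness arguments for no-regret play [11], [12], Blackwell's approachability principle [13], exponential weights [14], and Owen's multilinear extension [15]. Our anonymous tolls solve the Stein–Chen equation for the Poisson distribution; a recursion of this kind also defines the taxes of [5]. Our lower bound uses product-form resources, in the spirit of the partition systems in [5]. What is new is the role of feedback. The linear program of [7] lets the estimation error be correlated with the equilibrium load. We show that feedback removes this correlation from the worst case, and that no mechanism in our class can gain more.

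Sec. II presents the model. Sec. III characterizes the optimal PoA, and Sec. IV treats polynomial costs. Sec. V compares the guarantees numerically.

## II. Preliminaries

There are $n$ agents and a finite set of resources $E$. Agent $i$ selects $a_i\in\mathcal A_i\subseteq 2^E$. Let $S_e(a)$ be the set of users of $e$ under the allocation $a$, and let $|a|_e:=|S_e(a)|$. Resource costs are
$$\ell_e=\sum_{j=1}^m\gamma_{e,j}b_j,\qquad \gamma_{e,j}\ge0,$$
where the basis functions $b_j:[n]\to(0,\infty)$ are non-decreasing. Put $c_j(x):=xb_j(x)$ and $c_j(0):=0$. The system cost, which excludes tolls, is $\mathcal L(a):=\sum_e|a|_e\,\ell_e(|a|_e)$. We write $a^{\rm opt}$ for a minimizer and assume $\mathcal L(a^{\rm opt})>0$.

As in [7], the designer has estimates with $|\tilde\gamma_{e,j}-\gamma_{e,j}|\le\delta\gamma_{e,j}$, for a known $\delta\in[0,1)$. Equivalently,
$$\gamma_{e,j}=r_{e,j}\,\underline\gamma_{e,j},\qquad \underline\gamma_{e,j}:=\frac{\tilde\gamma_{e,j}}{1+\delta},\qquad 1\le r_{e,j}\le\kappa:=\frac{1+\delta}{1-\delta}.$$

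The game is played on days $t=1,2,\dots$, with $\gamma$ and $\tilde\gamma$ fixed. Each morning the designer posts real numbers $\tau^t_{e,i}(S)$. This is the toll that agent $i$ pays on $e$ if the other users of $e$ form the set $S$. The cost to agent $i$ is
$$J_i^t(a):=\sum_{e\in a_i}\big[\ell_e(|a|_e)+\tau^t_{e,i}(S_e(a)\setminus i)\big].$$

**Definition 1.** A *feedback mechanism* is a deterministic rule that computes the tolls of day $t$ from $n$, $\delta$, the basis, $\tilde\gamma$, and the earlier user sets of all resources. It must assign the same toll functions to any two resources that have the same estimates and have had the same users on every earlier day.

The mechanism is *local* if the tolls on $e$ use only the estimates and history of $e$. It is *anonymous* if it observes only loads and each toll depends only on the current load of the resource.

A *play* is a sequence of possibly random allocations $a^1,a^2,\dots$. The regret of agent $i$ is
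$$\mathrm{Reg}_i(T):=\max_{a_i'\in\mathcal A_i}\sum_{t\le T}\mathbb E\big[J_i^t(a^t)-J_i^t(a_i',a^t_{-i})\big].$$
A play has *no regret* if $\limsup_T\mathrm{Reg}_i(T)/T\le0$ for all $i$.

**Definition 2.** The PoA of a feedback mechanism is the supremum of
$$\limsup_{T\to\infty}\ \frac{\sum_{t\le T}\mathbb E\,\mathcal L(a^t)}{T\,\mathcal L(a^{\rm opt})}$$
over all games with $n$ agents, all estimates with relative error at most $\delta$, and all no-regret plays.

We use the following bound for exponential weights, which follows from [14, Thm. 2.3] by rescaling. Let $\Omega$ have $N\ge2$ elements, let $g^t:\Omega\to[-M,M]$ be arbitrary, and set
$$\pi^t(\omega)\propto\exp\Big(\frac1M\sqrt{\frac{2\ln N}{t}}\ \sum_{s<t}g^s(\omega)\Big).$$
Then, for all $T$,
$$\max_{\omega}\sum_{t\le T}g^t(\omega)\le\sum_{t\le T}\mathbb E_{\pi^t}g^t+4M\sqrt{T\ln N}.\tag{1}$$

## III. Optimal PoA of Feedback Mechanisms

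Two facts about a resource are hidden from the designer: its error factor $r$, and the set $Y$ of agents who use it at the optimum. A *prior* is a distribution $\pi$ of $(r,Y)$ on $\Omega:=\{1,\kappa\}\times2^{[n]}$.

Write $y_i:=\mathbf 1\{i\in Y\}$ and $\sigma_i:=\mathbb E_\pi y_i$. Let $Z$ be a random set that contains each agent $i$ independently with probability $\sigma_i$, and put $\beta_{j,i}:=\mathbb E\,b_j(1+|Z\setminus i|)$. Define
$$P_j(\pi):=\mathbb E_\pi[r]\sum_i\sigma_i\beta_{j,i},\qquad O_j(\pi):=\mathbb E_\pi[r\,c_j(|Y|)],\qquad D_j(\pi):=\sum_i\mathbb E_\pi[ry_i]\,\beta_{j,i}.$$
Note that $\sum_i\sigma_i\beta_{j,i}=\mathbb E\,c_j(|Z|)$. Thus $P_j$ is the cost of the resource when its users $Z$ are independent of $(r,Y)$. Likewise, $O_j$ is its cost at the optimum, and $D_j$ is the cost of the agents' unilateral deviations to the optimum.

Let $\mathcal K$ be the convex cone generated by the vectors $(P_j(\pi),O_j(\pi),D_j(\pi))$ over all $j$ and $\pi$. Set
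$$\rho_n(\delta):=\sup\{P/O:\ (P,O,D)\in\mathcal K,\ O>0,\ P\le D\}.$$
With $A:=\max_jb_j(n)/b_j(1)$, we have $P\le\kappa AO$ and $D\le AO$ on $\mathcal K$. In particular, $\rho_n(\delta)$ is finite.

**Theorem 1.** *For every basis, every $n$ and every $\delta\in[0,1)$, the infimum of the PoA over all feedback mechanisms is $\rho_n(\delta)$. The infimum over local feedback mechanisms is the same.*

The theorem follows from Lemma 1 and Props. 1 and 2 below. Call $(\rho,\nu)$ *feasible* if $\nu\ge0$ and
$$P_j(\pi)-\rho\,O_j(\pi)\le\nu\big(P_j(\pi)-D_j(\pi)\big)\quad\text{for all }j\text{ and }\pi.\tag{2}$$

**Lemma 1.** *Some pair $(\rho,\nu)$ is feasible if and only if $\rho\ge\rho_n(\delta)$. If $\rho>\rho_n(\delta)$, one can take $\nu>0$.*

*Proof.* Inequality (2) extends to $\mathcal K$ by linearity, so it implies $\rho\ge\rho_n(\delta)$. Conversely, if $\rho\ge\rho_n(\delta)$, then $P-\rho O\le0$ on $\mathcal K\cap\{P\le D\}$.

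If $\kappa=1$, then $P=D$ on $\mathcal K$ and any $\nu$ works. If $\kappa>1$, let $\pi^\circ$ be uniform on $(\kappa,\{1\})$ and $(1,\emptyset)$. Then
$$P_j(\pi^\circ)=\tfrac{\kappa+1}{4}b_j(1)<\tfrac\kappa2b_j(1)=D_j(\pi^\circ).$$
This is Slater's condition, so a Lagrange multiplier $\nu\ge0$ exists.

Finally, if $(\rho,0)$ is feasible, then so is $(\rho+\epsilon A,\epsilon)$ for every $\epsilon>0$, because $D\le AO$. ∎

### A. A local mechanism

Each resource keeps a prior and posts tolls that make its expected smoothness violation non-positive, whichever agents show up. It then shifts weight toward the pairs $(r,Y)$ that were violated.

**Proposition 1.** *Let $(\rho,\nu)$ be feasible with $\nu>0$. There is a local feedback mechanism under which every play satisfies*
$$\frac1T\sum_{t\le T}\mathbb E\,\mathcal L(a^t)\le\rho\,\mathcal L(a^{\rm opt})+\frac\nu T\sum_i\mathrm{Reg}_i(T)+4M\sqrt{\frac{\ln|\Omega|}{T}}\sum_{e,j}\underline\gamma_{e,j},\tag{3}$$
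*where $M=O\big(\kappa(1+\rho+\nu)n^2\max_jb_j(n)\big)$. In particular, its PoA is at most $\rho$.*

*Proof.* Fix a basis function and drop the index $j$. For a user set $S$, write $s_i:=\mathbf 1\{i\in S\}$. Given tolls $\tau_i$, define
$$g(S;r,Y):=r\big[c(|S|)-\rho\,c(|Y|)\big]-\nu\sum_i(s_i-y_i)\big[r\,b(1+|S\setminus i|)+\tau_i(S\setminus i)\big].\tag{4}$$

*Step 1: tolls for a given prior $\pi$.* Let
$$h(S):=(1-\nu)\,\mathbb E_\pi[r]\,c(|S|)+\nu\sum_i\mathbb E_\pi[ry_i]\,b(1+|S\setminus i|).$$
Let $H:[0,1]^n\to\mathbb R$ be the multilinear extension of $h$. Then $H(\sigma)=\mathbb E\,h(Z)=(1-\nu)P(\pi)+\nu D(\pi)$. Set
$$\tau_i(S\setminus i):=\frac1\nu\int_0^1\partial_iH\big(\sigma+\theta(s-\sigma)\big)\,d\theta.\tag{5}$$
This is well defined because $\partial_iH$ does not depend on the $i$-th coordinate. By the chain rule,
$$\nu\sum_i(s_i-\sigma_i)\,\tau_i(S\setminus i)=h(S)-H(\sigma).$$
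Hence, by (2), every set $S$ satisfies
$$\mathbb E_\pi\,g(S;r,Y)=h(S)-\rho\,O(\pi)-\big(h(S)-H(\sigma)\big)\le0.\tag{6}$$
Since $|\partial_iH|\le2\max|h|$, we also have $|g|\le M$ for some $M$ of the stated order.

*Step 2: the update.* For each pair $(e,j)$, run exponential weights on $\Omega$. On day $t$, compute (5) from the current prior $\pi^t_{e,j}$. Post on $e$ the sum over $j$ of these tolls, weighted by $\underline\gamma_{e,j}$. After play, feed the learner the payoff $g^t_{e,j}(r,Y):=g(S_e(a^t);r,Y)$. This mechanism is local.

By (1) and (6), on every sample path,
$$\sum_{t\le T}g^t_{e,j}(r,Y)\le4M\sqrt{T\ln|\Omega|}\tag{7}$$
for all $(r,Y)\in\Omega$. Since $g$ is affine in $r$, this holds for all $r\in[1,\kappa]$.

*Step 3: summation.* Take $r=r_{e,j}$ and $Y=S_e(a^{\rm opt})$. By (4),
$$\sum_{e,j}\underline\gamma_{e,j}\,g^t_{e,j}(r,Y)=\mathcal L(a^t)-\rho\,\mathcal L(a^{\rm opt})-\nu\sum_i\big[J^t_i(a^t)-J^t_i(a_i^{\rm opt},a^t_{-i})\big].$$
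Summing over $t$, applying (7) and taking expectations gives (3). ∎

### B. The lower bound

We construct a game in which the tolls on each agent's optimal action always equal the average of the tolls on its other actions.

**Proposition 2.** *For every $\rho<\rho_n(\delta)$, there are a game and estimates with the following property. Under every feedback mechanism, some play is a Nash equilibrium on every day and costs more than $\rho\,\mathcal L(a^{\rm opt})$ on every day. For anonymous mechanisms, these equilibria can be taken pure.*

*Proof.* Choose finitely many weights $\lambda_h>0$, indices $j_h$ and priors $\pi_h$ whose weighted totals satisfy $P\le D$ and $P>\rho O>0$; we may assume $\rho>0$.

We may also assume that the priors are rational. If $\kappa>1$, first add a small multiple of $\pi^\circ$ to make $P<D$, and then perturb the priors. If $\kappa=1$, then $P=D$ is automatic.

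Next, replace each component by its $n!$ images under relabeling of the agents. We keep the names $P,O,D$ for the new totals. By symmetry, every agent $i$ satisfies
$$\sum_h\lambda_h\,\mathbb E_{\pi_h}[r]\,\sigma_{h,i}\beta_{h,i}=\frac Pn,\qquad\sum_h\lambda_h\,\mathbb E_{\pi_h}[ry_i]\,\beta_{h,i}=\frac Dn,\tag{8}$$
where $\sigma_{h,i}$ and $\beta_{h,i}$ are computed from $\pi_h$ and $b_{j_h}$. For a common denominator $K$, write each $\pi_h$ as the empirical distribution of a list $(r_{h,q},Y_{h,q})_{q\in\mathbb Z_K}$.

*The game.* Resources are triples $(h,q,z)$ with $q\in\mathbb Z_K$ and $z\in\mathbb Z_K^n$. Resource $(h,q,z)$ has cost $r_{h,q}\lambda_hK^{-n-1}b_{j_h}$. Its estimated cost is $(1+\delta)\lambda_hK^{-n-1}b_{j_h}$, which does not depend on $q$. Agent $i$ has $K$ *regular* actions and one further action:
$$a_i^{(k)}:=\{(h,q,z):i\in Y_{h,z_i+k}\}\quad(k\in\mathbb Z_K),\qquad a_i^\star:=\{(h,q,z):i\in Y_{h,q}\}.$$
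The allocation $a^\star$ has system cost $O$.

*Latencies.* At any allocation of regular actions, the user set of $(h,q,z)$ does not depend on $q$. For uniform $z$, it contains each agent $i$ independently with probability $\sigma_{h,i}$. Every such allocation therefore has system cost $P$. Against regular opponents, (8) shows that each regular action has latency $P/n$, while $a_i^\star$ has latency $D/n\ge P/n$.

*Tolls.* Suppose only regular actions have been played before day $t$. For fixed $(h,z)$, the $K$ resources $(h,q,z)$ have the same estimates and history, so they have the same toll functions.

Fix $i$ and regular actions $a_{-i}$. Let $\theta(h,z)$ be the toll that $i$ would pay on any one of these $K$ resources. The total toll on $a_i^{(k)}$ is
$$\sum_{h,z}K\,\theta(h,z)\,\mathbf 1\{i\in Y_{h,z_i+k}\}.$$
Its average over $k$ is $\sum_{h,z}K\sigma_{h,i}\,\theta(h,z)$. This is also the total toll on $a_i^\star$, because $i\in Y_{h,q}$ for exactly $K\sigma_{h,i}$ values of $q$. Hence
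$$J_i^t(a_i^\star,a_{-i})\ge\frac1K\sum_kJ_i^t\big(a_i^{(k)},a_{-i}\big).$$

It follows that every mixed Nash equilibrium of the day-$t$ game restricted to regular actions is an equilibrium of the full day-$t$ game. For anonymous tolls, the restricted game has a pure equilibrium [16]. Let the agents play such an equilibrium each day. By induction, only regular actions are ever used, and each day costs $P>\rho O\ge\rho\,\mathcal L(a^{\rm opt})$. ∎

## IV. Errors That Cause No Loss in Polynomial Games

We now take the basis $\{1,x,\dots,x^d\}$ with $d\ge1$, index it by degree, and set $\rho(\delta):=\sup_n\rho_n(\delta)$. For $X$ Poisson with mean $v$, let
$$Q_j(v):=\mathbb E(1+X)^j=\sum_{k=0}^j\left\{{j+1\atop k+1}\right\}v^k,$$
where the braces denote Stirling numbers of the second kind. Then $Q_j(1)=B_{j+1}$ and $\mathbb EX^{j+1}=vQ_j(v)$.

**Theorem 2.** *For polynomial costs of degree at most $d$, we have $\rho(\delta)\ge B_{d+1}$ for all $\delta$. Moreover:*

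*(i) There are numbers $\underline\kappa_d$ such that, whenever $\kappa\le\underline\kappa_d$, a local anonymous mechanism has PoA at most $B_{d+1}$ for each $n$. Its tolls are non-negative if $d\ge2$. These numbers satisfy*
$$\underline\kappa_d\ge6\ \text{ for all }d,\qquad\underline\kappa_3\ge9,\qquad\underline\kappa_4\ge15,\qquad\underline\kappa_d\ge2^{d-o(d)}.$$

*(ii) We have $\rho(\delta)>B_{d+1}$ whenever*
$$\kappa>\overline\kappa_d:=(2^{d+1}-1)\Big/\Big(\frac{Q_d'(1)}{Q_d(1)}-\frac{Q_d''(1)}{2Q_d'(1)}\Big).$$
*Here $\overline\kappa_1=6$, and $\overline\kappa_d\le2^{d+3}$ for all $d$.*

*(iii) For every $\delta<1$ and each $n$, a local anonymous mechanism with non-negative tolls has PoA at most $Q_d(\kappa^{1/d})$. For any fixed $C\ge1$ and $\kappa\le C^d$, this is at most $2^{o(d)}B_{d+1}$.*

Since $\kappa=6$ corresponds to $\delta=5/7$, we obtain the following.

**Corollary 1.** *For affine costs, $\rho(\delta)=2$ if and only if $\delta\le5/7$. Thus $5/7$ is the largest error that causes no loss in every degree. In degree $d$, the supremum of the values of $\kappa$ that cause no loss is $2^{(1+o(1))d}$.*

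### A. Properties of $Q_j$

Each $Q_j$ is convex on $[0,\infty)$, and $Q_j(v)/v^j$ is non-increasing. The Stirling recurrence gives
$$Q_{j+1}(v)=(1+v)Q_j(v)+vQ_j'(v).\tag{9}$$
All roots of $Q_j$ are real and negative [17], so $Q_j'/Q_j$ is non-increasing on $(0,\infty)$. We need three consequences.

**(Q1)** *For $j\ge1$, we have $Q_j'(1)\ge B_{j+1}/2$ and $B_{j+2}\ge\frac52B_{j+1}$.*

Indeed, $Q_j'(1)\ge B_{j+1}-1$ and $B_{j+1}\ge2$. The second claim then follows from (9).

**(Q2)** *For $w\ge1$, the ratio $A_j(w):=B_{j+1}w^j/Q_j(w)$ is at least $1$ and is non-decreasing in both $w$ and $j$.*

Monotonicity in $w$ was noted above. By (9), $\phi(w):=Q_{j+1}(w)/(wQ_j(w))$ is non-increasing, so $A_{j+1}(w)/A_j(w)=\phi(1)/\phi(w)\ge1$.

**(Q3)** *For fixed $C\ge1$, we have $Q_j(C)\le2^{o(j)}B_{j+1}$.*

Put $N=j+1$ and fix $\epsilon\in(0,1)$. In the bound $Q_j(C)\le\sum_k\left\{{N\atop k}\right\}C^k$, the terms with $k\le\epsilon N$ total at most $C^{\epsilon N}B_N$. Since $\left\{{N\atop k}\right\}\le k^N/k!\le e^kk^{N-k}$, the remaining terms total at most $N^{(1-\epsilon)N}e^{O(N)}$. This is $o(B_N)$: with $q=\lceil\epsilon N/2\rceil$, we have $B_N\ge q^{N-q}=N^{(1-\epsilon/2)N}e^{-O(N)}$.

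### B. Anonymous tolls

Given $j$, $\rho$ and $v$, write $G(y):=y\,(Q_j(v)-\rho y^j)$. Call $(j,\rho,\kappa)$ *admissible* if $\mathbb E[rG(y)]\le0$ for every finitely supported distribution of $(r,y)$ on $[1,\kappa]\times\mathbb Z_{\ge0}$, where $v=\mathbb Ey$. The triple $(0,\rho,\kappa)$ is admissible whenever $\rho\ge1$.

**Proposition 3.** *Fix $n$.*

*(a) If $(j,\rho,\kappa)$ is admissible for all $j\le d$, then a local anonymous mechanism with non-negative tolls has PoA at most $\rho$.*

*(b) If $d=1$ and $\kappa\le6$, then a local anonymous mechanism has PoA at most $2$.*

*Proof.* We repeat the proof of Prop. 1 on the smaller set $\Omega':=\{1,\kappa\}\times\{0,\dots,n\}$, recording only $y=|Y|$. For a toll $\tau(x)$ that depends on the load $x$, put $f_r(x):=rx^j+\tau(x)$ and use the payoff
$$g'(x;r,y):=r\big(x^{j+1}-\rho y^{j+1}\big)-\nu\big[xf_r(x)-yf_r(x+1)\big].$$
With $x=|S|$ and $z=|S\cap Y|$, the sum in (4) equals $(x-z)f_r(x)-(y-z)f_r(x+1)$. If $f_r$ is non-decreasing, then $g\le g'$.

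Steps 2 and 3 therefore apply once we find, for every prior on $\Omega'$, tolls with two properties: each $f_r$ with $r\in[1,\kappa]$ is non-decreasing, and $\mathbb Eg'\le0$ for all $x$. The tolls below are bounded uniformly over priors, so (3) holds with $\Omega'$ and a suitable $M$. Write $v=\mathbb Ey$, $\bar r=\mathbb Er$ and $\mu=\mathbb E[ry]$.

(a) Take $\nu=1$ and
$$\tau(x):=\mu\sum_{k=1}^j\left\{{j+1\atop k+1}\right\}U_k(x),\qquad U_k(x):=\sum_{l=0}^{k-1}v^{k-1-l}(x-1)^{\underline l},$$
where $x^{\underline l}$ is the falling factorial. This toll is non-negative and non-decreasing on the positive integers.

Telescoping gives $xU_k(x)-vU_k(x+1)=x^{\underline k}-v^k$. Since $(x+1)^j=\sum_k\left\{{j+1\atop k+1}\right\}x^{\underline k}$, we get
$$x\tau(x)-v\tau(x+1)=\mu\big[(x+1)^j-Q_j(v)\big].$$
Hence $\mathbb Eg'=\mu Q_j(v)-\rho\,\mathbb E[ry^{j+1}]=\mathbb E[rG(y)]\le0$.

(b) Take $\rho=2$ and $\nu=6/5$. For $j=0$, the zero toll gives $g'=-r(x+4y)/5\le0$. For $j=1$, take
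$$\tau(x):=\mu-\bar r\,(x+v)/6.$$
The slope of $f_r$ is $r-\bar r/6\ge0$. Using $x(x+v)-v(x+1+v)=x^2-v-v^2$, we find
$$5\,\mathbb Eg'=\mathbb E[rF(y)],\qquad F(y):=(6y-v)(1+v)-10y^2.$$

If $v\le1$, then $F(0)\le0$, $F(1)=(v-1)(4-v)\le0$, and $F(y)\le12y-10y^2<0$ for $y\ge2$.

If $v\ge1$, it suffices to show that $rF(y)\le9(1+v)(v-y)$, since the right side has mean zero. By linearity in $r$, we need only check $r=1$ and $r=6$. These cases read
$$2v^2+(2-3y)v+2y^2-3y\ge0,\qquad v^2+(1-3y)v+4y^2-3y\ge0.$$
Both are clear for $y=0$. For $y=1$, the first is $(2v+1)(v-1)\ge0$. For $y\ge2$, its discriminant in $v$ is $-(7y+2)(y-2)\le0$. The second has discriminant $-(7y+1)(y-1)\le0$ for $y\ge1$. ∎

**Lemma 2.** *Let $j\ge1$ and $\rho\ge B_{j+1}$.*

*(a) The triple $(j,\rho,\kappa)$ is admissible if, for all integers $1\le u<w$ and all $v\in(u,w)$,*
$$\kappa(w-v)G(u)+(v-u)G(w)\le0.\tag{10}$$

*(b) For a given pair $u<w$, inequality (10) holds if $G(u)\le0$, or if*
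$$\kappa\le R(u,w):=\frac{w\,(\rho w^j-Q_j(u))}{u\,(Q_j(w)-Q_j(u))}.$$
*Moreover, $R(u,w)\ge\dfrac wu\cdot\dfrac{\rho w^j}{Q_j(w)}$.*

*(c) If $(j,\rho,\kappa)$ is admissible and $\alpha\ge1$, then $(j,\alpha\rho,\alpha\kappa)$ is admissible.*

*Proof.* Admissibility means that $\mathbb E\max\{G(y),\kappa G(y)\}\le0$ for all distributions of $y$.

(a) A finitely supported distribution with mean $v$ is a mixture of distributions with mean $v$ on at most two points. We have $G(0)=0$. For a positive integer $y\ge v$, we have $Q_j(v)\le Q_j(y)\le\rho y^j$, so $G(y)\le0$. Only two-point distributions with $1\le u<v<w$ and $G(u)>0$ remain, and (10) covers them.

(b) The first claim holds because $G(w)\le0$. For the second, let $\theta=(v-u)/(w-u)$ and $\Delta=Q_j(w)-Q_j(u)$. Convexity gives $Q_j(v)\le Q_j(u)+\theta\Delta$. Since $Q_j(u)\le\rho u^j$ and $\Delta\le\rho w^j-Q_j(u)$,
$$G(u)\le u\theta\Delta,\qquad-G(w)\ge w(1-\theta)\big(\rho w^j-Q_j(u)\big).$$
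Thus $\kappa\le R(u,w)$ implies $\kappa(1-\theta)G(u)+\theta G(w)\le0$, which is (10). The lower bound on $R$ follows from $\rho w^j\ge Q_j(w)>Q_j(u)>0$.

(c) Replacing $\rho$ by $\alpha\rho$ turns $G$ into a function $\hat G\le\min\{G,\alpha G\}$. Hence $\max\{\hat G,\alpha\kappa\hat G\}\le\alpha\max\{G,\kappa G\}$. ∎

### C. Proof of Theorem 2

Let $r=1$ and let $Y$ be a uniformly random singleton. Then $O_d=1$, and $P_d=D_d$ is the $(d+1)$-st moment of a $\mathrm{Binomial}(n,1/n)$ variable. This moment tends to $B_{d+1}$, so $\rho(\delta)\ge B_{d+1}$.

*Proof of (i).* For $d=1$, use Prop. 3(b). For $d\ge2$, we first show that $(j,B_{j+1},k_j)$ is admissible, where
$$k_1=4,\quad k_2=6,\quad k_3=9,\quad k_4=15,\quad k_j=\max\{6,A_j(2)\}\ \ (j\ge5).$$
We apply Lemma 2 with $\rho=B_{j+1}$.

*Case $j=1$.* Here
$$R(u,w)=\frac{w(2w-1-u)}{u(w-u)}\ge\frac{w^2}{u(w-u)}\ge4.$$

*Case $j\ge5$.* By (Q2), $R(u,w)\ge\frac wuA_j(w)\ge A_j(2)$. Treating $w=2$ and $w\ge3$ separately, we also get
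$$R(u,w)\ge\min\{2A_4(2),A_4(3)\}=\min\Big\{\frac{1664}{227},\frac{4212}{622}\Big\}>6.$$

*Case $j\in\{2,3,4\}$.* The polynomials are
$$Q_2=1+3v+v^2,\quad Q_3=1+7v+6v^2+v^3,\quad Q_4=1+15v+25v^2+10v^3+v^4.$$
For $(u,w)=(1,2)$, put $v=1+\eta$. The left side of (10), divided by $\eta$, is
$$\begin{aligned}
j=2:&\quad-14\eta-4\eta^2,\\
j=3:&\quad-12-73\eta-54\eta^2-7\eta^3,\\
j=4:&\quad-75-372\eta-583\eta^2-167\eta^3-13\eta^4.
\end{aligned}$$
Each of these is negative.

For $w\ge3$, convexity and $u(w-u)\le\lfloor w^2/4\rfloor$ give
$$R(u,w)\ge\frac{w\,\big(B_{j+1}w^j-Q_j(w-1)\big)}{\lfloor w^2/4\rfloor\,\big(Q_j(w)-Q_j(w-1)\big)}.$$
At $w=3$, the right side equals $\frac{51}8$, $\frac{537}{56}$ and $\frac{2391}{158}$ for $j=2,3,4$. These exceed $6$, $9$ and $15$, respectively. For $w\ge4$, it suffices that
$$4\big(B_{j+1}w^j-Q_j(w-1)\big)-k_jw\big(Q_j(w)-Q_j(w-1)\big)\ge0.$$
The left side is
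$$\begin{aligned}
j=2:&\quad4w^2-16w+4,\\
j=3:&\quad29w^3-93w^2-10w+4,\\
j=4:&\quad144w^4-384w^3-364w^2+51w-8.
\end{aligned}$$
Each of these is positive for $w\ge4$. This establishes the claimed admissibility.

By Lemma 2(c) and (Q1), the triple $(j,B_{d+1},\kappa)$ is admissible for all $j\le d$ whenever
$$\kappa\le\underline\kappa_d:=\min_{1\le j\le d}k_j\,(5/2)^{d-j}.$$
Prop. 3(a) then gives the mechanism. We have $\underline\kappa_d\ge6$ for $d\ge2$, with $\underline\kappa_3=9$ and $\underline\kappa_4=15$. By (Q3), $k_j\ge2^{j-o(j)}$, and hence $\underline\kappa_d\ge2^{d-o(d)}$.

*Proof of (ii).* Suppose $\kappa>1$ and $\rho(\delta)\le B:=B_{d+1}$. By Lemma 1, for each $n$ some pair $(B,\nu_n)$ is feasible. The prior $\pi^\circ$ bounds $\nu_n$ uniformly in $n$, and a prior on $n$ agents is also a prior on more agents. Therefore a limit point $\nu$ of the $\nu_n$ satisfies (2) for all $n$.

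We test (2) in degree $d$ on two priors, letting first $n\to\infty$ and then $\eta\downarrow0$. Write $Q=Q_d$ and $\bar r=\kappa(1-\eta)+\eta$.

*First prior.* With probability $1-\eta$, let $r=\kappa$ and let $Y$ be a uniform singleton. Otherwise, let $r=1$ and let $Y$ be a uniform pair. As $n\to\infty$, all $\beta_{d,i}$ tend to $Q(1+\eta)$. In the limit,
$$\begin{aligned}
P-D&=(\kappa-1)\eta(1-\eta)\,Q(1+\eta),\\
P-BO&=\bar r(1+\eta)Q(1+\eta)-B\big[\kappa(1-\eta)+2^{d+1}\eta\big]\\
&=\eta\big[\kappa(B+Q'(1))-(2^{d+1}-1)B\big]+O(\eta^2).
\end{aligned}$$
Thus (2) forces
$$\nu(\kappa-1)\ge\kappa\Big(1+\frac{Q'(1)}B\Big)-(2^{d+1}-1).\tag{11}$$

*Second prior.* With probability $\eta$, let $(r,Y)=(1,\{1\})$. Otherwise, let $r=\kappa$ and let $Y$ be a uniform singleton among the other agents. We use the identity $Q'(v)=\mathbb E[(2+X)^d-(1+X)^d]$. As $n\to\infty$,
$$\beta_{d,1}\to Q(1-\eta),\qquad\beta_{d,i}\to Q(1-\eta)+\eta Q'(1-\eta)\quad(i\ne1).$$
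Here the optimal cost is $\bar r$. In the limit,
$$\begin{aligned}
P-D&=-(\kappa-1)\eta^2(1-\eta)\,Q'(1-\eta),\\
P-BO&=\bar r\big[Q(1-\eta)+\eta(1-\eta)Q'(1-\eta)-B\big]\\
&=-\kappa\eta^2\big[Q'(1)+\tfrac12Q''(1)\big]+O(\eta^3).
\end{aligned}$$
Thus (2) forces
$$\nu(\kappa-1)\le\kappa\Big(1+\frac{Q''(1)}{2Q'(1)}\Big).\tag{12}$$

Since $Q'/Q$ is non-increasing, we have $QQ''\le(Q')^2$. The denominator of $\overline\kappa_d$ is therefore at least $Q'(1)/(2B)$, which is at least $1/4$ by (Q1). Hence (11) and (12) give $\kappa\le\overline\kappa_d\le2^{d+3}$. For $d=1$, we have $Q(v)=1+v$ and $\overline\kappa_1=6$.

*Proof of (iii).* Let $\rho=Q_d(\kappa^{1/d})$, and fix $1\le j\le d$. For $0\le k\le j$, we have
$$\left\{{j+1\atop k+1}\right\}\le\left\{{d+1\atop k+1+d-j}\right\},\qquad\frac kj\le\frac{k+d-j}d.$$
Comparing terms gives $\rho\ge Q_j(\kappa^{1/j})\ge B_{j+1}$.

Consider a pair $u<w$. If $w\le\kappa^{1/j}$, then $Q_j(v)\le\rho$, so $G(u)\le0$. Otherwise,
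$$R(u,w)\ge\frac{\rho w^j}{Q_j(w)}\ge\frac{\rho\kappa}{Q_j(\kappa^{1/j})}\ge\kappa.$$
Lemma 2 and Prop. 3(a) give the mechanism, and (Q3) gives the last claim. ∎

## V. Numerical Comparison

Table I evaluates Thm. 2 for small degrees. The second and third columns are from [6, Table 1] and use exact costs. The last column is $(\overline\kappa_d-1)/(\overline\kappa_d+1)$, rounded up for $d\ge2$.

**Table I.** Worst-case PoA with arbitrarily many agents.

| $d$ | No tolls | Best static local tolls, $\delta=0$ | Feedback tolls | Attained for all $\delta$ up to | Unattainable for $\delta$ above |
|---|---|---|---|---|---|
| 1 | 2.50 | 2.012 | **2** | 5/7 | 5/7 |
| 2 | 9.58 | 5.101 | **5** | 5/7 | 0.795 |
| 3 | 41.54 | 15.551 | **15** | 4/5 | 0.869 |
| 4 | 267.64 | 55.452 | **52** | 7/8 | 0.921 |

In each row, feedback from loads with a badly misspecified model gives a strictly better long-run guarantee than any static local toll with a perfect model.

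## VI. Conclusion and Future Work

We characterized the optimal long-run PoA of feedback tolls under cost misspecification, for every basis, number of agents and error level $\delta<1$. For polynomial costs, errors up to a threshold leave the optimal worst-case guarantee at the Bell number. We found this threshold exactly for affine costs, and found its exponential growth rate in the degree.

Three questions remain open. For fixed $d\ge2$, we have only bracketed the threshold between $\underline\kappa_d$ and $\overline\kappa_d$. Our guarantees concern time averages, and the transient term in (3) depends on the sum of all estimated coefficients, so last-iterate guarantees would require new arguments. Finally, the lower bound uses general action sets and a designer who sees neither delays nor action sets. Better guarantees may hold on restricted networks or with richer observations.
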